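# The worst-case rate of policy iteration in Stackelberg stochastic games with myopic follower strategies

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We determine the worst-case convergence rate of policy iteration in discounted Stackelberg stochastic games with myopic follower strategies. For $n\ge2$ states and finite action sets of unrestricted size, the worst-case relative error after $k$ iterations is $(\Theta(1)\,k^{-2/n})^k$. The constants depend only on the leader's discount factor $\beta\in(0,1)$. More precisely, the successive error ratios are bounded in $\ell^{n/2}$, and every finite positive sequence of small enough $\ell^{n/2}$ norm occurs. These results also hold for Markov decision processes. For fixed $n$ and $\beta$, and rewards of unrestricted precision, Stackelberg games attain this rate with only $2^{O(\sqrt{\log k})}$ actions, whereas a Markov decision process needs $\Omega(k)$.**

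## I. Introduction

This work asks how fast policy iteration (PI) approaches a strong Stackelberg equilibrium of a stochastic game (SG). In each period the *Leader* sees the state and commits to a mixed action $f$. The *Follower* sees $f$ and replies with an action $b$. We write an infinite-horizon game as

$$\mathcal G=(\mathcal S,\mathcal A,\mathcal B,Q,r_A,r_B,\beta_A,\beta_B).$$

Here $\mathcal S=\{1,\dots,n\}$ with $n\ge2$, the action sets $\mathcal A_s,\mathcal B_s$ are finite, and $Q^{ab}(z|s)$ is the transition law. The leader has rewards $r_A^{ab}(s)$ and discount factor $\beta=\beta_A\in(0,1)$. The follower has rewards $r_B^{ab}(s)$ and discount factor $\beta_B\in[0,1)$.

Bucarey, Ordóñez, Della Vecchia and Jean-Marie [1], [2] introduced games with myopic follower strategies (MFS). For these games, [1] shows that value iteration (VI) has error $O(\beta^k)$ after $k$ iterations. It shows that PI converges, without giving a rate, and reports that PI is faster in experiments. We find how much faster it can be guaranteed to be.

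For Markov decision processes (MDPs), PI is a form of Newton's method, and superlinear rates are known under regularity assumptions [3], [4]. Superlinear convergence for compact action sets, without a rate, is proved in [5]. For the one-dimensional Newton–Dinkelbach method, iteration bounds of the form $\log/\log\log$ are known; see [6]. That method corresponds to two states, one of them absorbing. For general $n$, the best rate we know of that is uniform over action sets is $\beta^k$. It is tight for a number of iterations proportional to $n$ [7].

Other work counts the iterations until termination. With $m$ actions per state and fixed $\beta$, PI solves an MDP in $O(nm)$ iterations [8]–[10]. Strongly polynomial bounds at fixed discount have recently been extended to several structured polyhedral models [11], [12]. The exponential lower bounds for discounted MDPs [13], [14] let $n$ grow and $\beta$ tend to one.

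Our results for SG with MFS are the following:

- Over all finite action sets, the worst-case relative error after $k$ iterations is $(\Theta(1)\,k^{-2/n})^k$, with constants depending only on $\beta$.
- The set of finite positive sequences of error ratios that PI can produce lies between two $\ell^{n/2}$ balls whose radii depend only on $\beta$.
- For fixed $n$ and $\beta$, the rate is attained with $2^{O(\sqrt{\log k})}$ actions per player, if the precision of the rewards is unrestricted.

The upper bound replaces the action elimination argument of [8]–[10] by a volume argument. Its estimates for caps are of a kind classical in convex approximation [15]. The games with few actions use Yannakakis' passage from nonnegative factorizations to polytopes [16] and a bound of Hrubeš [17].

## II. Algorithms and main results

### A. Myopic follower strategies case

A game has MFS if the follower's best replies do not depend on his continuation values. This holds when $\beta_B=0$. It also holds in *leader-controller* games, where $Q^{ab}=Q^a$.

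Let $X_s$ be the compact set of pairs $(f,b)$ such that $b$ maximizes $\sum_a f(a)r_B^{ab}(s)$. A policy $\pi$ selects a pair in $X_s$ for every $s$. It gives the leader an expected reward vector $r_\pi$ and a transition matrix $P_\pi$. Define

$$T^\pi v=r_\pi+\beta P_\pi v,\qquad Tv=\max_\pi T^\pi v .$$

The maximum is taken state by state. Maximizing over pairs breaks the follower's ties in favor of the leader. These operators are monotone $\beta$-contractions, and the fixed point $v^*$ of $T$ is the leader's equilibrium value [1].

### B. Policy iteration and its rate

**Algorithm 1** Policy iteration

1. Choose a policy $\pi_0$ and set $k=0$.
2. Evaluation: compute the fixed point $u_k$ of $T^{\pi_k}$.
3. Improvement: choose any $\pi_{k+1}$ with $T^{\pi_{k+1}}u_k=Tu_k$.
4. Increase $k$ by one and return to step 2.

For a run of Algorithm 1, put

$$\varepsilon_k=\|v^*-u_k\|_\infty,\qquad \rho_k=\varepsilon_k/\varepsilon_{k-1},$$

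with $0/0=0$. Monotonicity gives $Tu_k\le u_{k+1}\le v^*$, so $\rho_k\le\beta$.

Let $W(n,k)$ be the supremum of $\varepsilon_k/\varepsilon_0$ over all runs in all $n$-state SG with MFS and leader discount factor $\beta$. Write $\|\rho\|_{n/2}=(\sum_k\rho_k^{n/2})^{2/n}$. Let $H$ be the least integer with $\beta^H\le(1-\beta)/2$, and set

$$\kappa_1=10^{-5}\beta(1-\beta),\qquad \kappa_2=\frac{726\,\beta H}{1-\beta}.$$

**Theorem II.1.** *For all $n\ge2$ and $k\ge1$,*

$$\big(\kappa_1k^{-2/n}\big)^k\le W(n,k)\le\big(\kappa_2k^{-2/n}\big)^k .$$

This follows from a description of the possible error ratios.

**Theorem II.2.** *Let $n\ge2$.*

a) *Every run in an $n$-state SG with MFS satisfies $\|\rho\|_{n/2}\le\kappa_2$.*

b) *Let $\rho_1,\dots,\rho_N$ be positive numbers with $\|\rho\|_{n/2}\le\kappa_1$. There are an $n$-state game, with $N+2$ leader actions and one follower action, and an initial policy from which every run has these numbers as its first $N$ error ratios.*

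*Proof of Theorem II.1.* By a) and the arithmetic–geometric mean inequality, $\prod_{j\le k}\rho_j^{n/2}\le(\kappa_2^{n/2}/k)^k$. For the lower bound, apply b) to $\rho_1=\dots=\rho_k=\kappa_1k^{-2/n}$. ∎

The games in b) are MDPs. For fixed $n$ and $\beta$, an MDP needs $\Omega(k)$ actions even to have $\varepsilon_k>0$ [10]. A follower reduces this number sharply.

**Theorem II.3.** *Fix $n\ge2$ and $\beta\in(0,1)$. There is $\kappa_3>0$ with the following property. For every $k\ge2$ there are an $n$-state leader-controller game, with $2^{O(\sqrt{\log k})}$ actions per player, and an initial policy from which every run satisfies*

$$\varepsilon_k\ge\big(\kappa_3k^{-2/n}\big)^k\varepsilon_0>0 .$$

*The constants may depend on $n$ and $\beta$. The precision of the rewards is unrestricted.*

### C. Upper bound

Let $d=n-1$. Let $\omega_m$ be the volume of the Euclidean unit ball in $\mathbb R^m$, with $\omega_0=1$.

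**Lemma II.4.** *Let $q_1,\dots,q_N$ be probability vectors in $\mathbb R^n$. Suppose that $\delta_k\in(0,1]$ and $w_k\in[-1,1]^n$, for $1\le k\le N$, satisfy*

$$w_k\cdot(q_j-q_k)\ge\delta_k\qquad\text{for all }j>k. \tag{1}$$

*Then $\sum_k\delta_k^{n/2}\le11^n$.*

*Proof.* Let $\mathbb B$ be the Euclidean ball of radius $n^{-1/2}$ in the $d$-dimensional space $\{y:\sum_sy(s)=0\}$. For $k<N$, project $w_k$ onto this space and normalize it to a unit vector $\hat w_k$. Let $\hat w_N$ be any unit vector of the space. Since $\|w_k\|_2\le\sqrt n$, we have $\hat w_k\cdot(q_j-q_k)\ge\delta_kn^{-1/2}$ for $j>k$. Hence the cap

$$Z_k=q_k+\{y\in\mathbb B:\ \hat w_k\cdot y<-(1-\delta_k)n^{-1/2}\}$$

misses $q_j+\mathbb B$ for every $j>k$. The caps are therefore disjoint.

Up to its boundary, $Z_k$ contains a cone of height $\delta_kn^{-1/2}$ and base radius $(\delta_k/n)^{1/2}$. Also $\omega_d\le2\omega_{d-1}$, and $\mathbb B$ contains a cube of side $2/n$. Thus

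$$\operatorname{vol}Z_k\ge\frac{\delta_k^{n/2}}{2d}\operatorname{vol}\mathbb B\ge\frac{\delta_k^{n/2}}{2d}\Big(\frac2n\Big)^d .$$

All caps lie in $\{x:\sum_sx(s)=1,\ \|x\|_1\le2\}$. Projection onto the first $d$ coordinates shows that this set has volume at most $\sqrt n\,4^d/d!$. Consequently

$$\sum_k\delta_k^{n/2}\le d\sqrt n\,2^n\frac{n^n}{n!}\le n^{3/2}(2e)^n\le11^n.\qquad∎$$

*Proof of Theorem II.2 a).* Put $e_k=v^*-u_k\ge0$, $P_k=P_{\pi_k}$ and $c_k=v^*-T^{\pi_k}v^*\ge0$. The evaluation step reads $e_k=c_k+\beta P_ke_k$. Thus $c_k\le e_k$, and some state $s_k$ has $c_k(s_k)\ge(1-\beta)\varepsilon_k$.

The improvement step prefers $\pi_k$ to every policy, including those used later in the run. So

$$c_k+\beta P_ke_{k-1}\le c_j+\beta P_je_{k-1}\qquad\text{for all }j. \tag{2}$$

Divide the indices $k\ge1$ with $\varepsilon_k>0$ into at most $nH$ classes, according to $s_k$ and to $k$ modulo $H$. Fix a class, with state $s$. Let $q_k$ be row $s$ of $P_k$, and let $w_k=e_{k-1}/\varepsilon_{k-1}$. For $j>k$ in the class,

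$$c_j(s)\le\varepsilon_j\le\beta^H\varepsilon_k\le(1-\beta)\varepsilon_k/2 .$$

Hence (2) gives (1) with $\delta_k=(1-\beta)\rho_k/(2\beta)\le1$. Apply Lemma II.4 to the finite initial segments of each class, and add:

$$\sum_k\rho_k^{n/2}\le nH\,11^n\Big(\frac{2\beta}{1-\beta}\Big)^{n/2}.$$

The claim follows because $(nH)^{2/n}\le3H$. ∎

The proof does not use the shape of $X_s$. It applies to every discounted $n$-state MDP with bounded rewards and arbitrary action sets, provided the maxima in the improvement step are attained.

### D. Lower bound

Lemma II.4 has a converse.

**Lemma II.5.** *Let $\delta_1,\dots,\delta_N>0$ satisfy $\|\delta\|_{n/2}<10^{-4}$. Then (1) holds for some probability vectors $q_1,\dots,q_{N+1}$ and some $w_1,\dots,w_N\in[-1,0]^n$ with $w_k(n)=0$.*

*Proof.* Start from $C_1=[1,2]^d$. Given a nonempty compact set $C_k$, choose $x_k\in C_k$ of largest Euclidean norm. If $k\le N$, put

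$$C_{k+1}=\{x\in C_k:\ x_k\cdot(x_k-x)\ge4d\delta_k\}.$$

A removed point $x$ satisfies

$$\|x-x_k\|_2^2\le2x_k\cdot(x_k-x)<8d\delta_k .$$

As $\|x_k\|_2\ge\sqrt d$, the removed points lie in a cylinder of height $4\sqrt d\,\delta_k$ and base radius $\sqrt{8d\delta_k}$.

Integrating the probability density $e^{-\pi\|x\|_2^2}$ over the ball of radius $\sqrt d$ in $\mathbb R^{d-1}$ gives $\omega_{d-1}d^{(d-1)/2}\le e^{\pi d}$. So the cylinder has volume at most

$$\sqrt{2d}\,\big(\sqrt8\,e^\pi\big)^d\delta_k^{n/2}\le(10^4\delta_k)^{n/2}.$$

These bounds sum to less than $1=\operatorname{vol}C_1$. Hence $C_1,\dots,C_{N+1}$ are all nonempty.

Complete $x_k/(2d)$ to a probability vector $q_k\in\mathbb R^n$, and set $w_k=(-x_k/2,0)$. For $j>k$ we have $x_j\in C_{k+1}$, so $w_k\cdot(q_j-q_k)=x_k\cdot(x_k-x_j)/(4d)\ge\delta_k$. ∎

*Proof of Theorem II.2 b).* Let $\tau=(1-\beta)/3$ and $\delta_k=2\rho_k/(\beta\tau)$. Then $\|\delta\|_{n/2}\le6\cdot10^{-5}$, so Lemma II.5 applies. Let $q_0$ be any probability vector, and let $w_{N+1}=w_{N+2}=0$. Set $\gamma_0=1$, $\gamma_k=\rho_1\cdots\rho_k$ for $1\le k\le N$, and $\gamma_{N+1}=0$. For $0\le k\le N+1$ define

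$$e_k=\gamma_k(\mathbf 1+\tau w_{k+1}),\qquad c_k=e_k-\beta(q_k\cdot e_k)\mathbf 1 .$$

Then $\|e_k\|_\infty=\gamma_k$ and $2\tau\gamma_k\le c_k(s)\le\gamma_k$.

In state $s$, action $k$ pays the leader $-c_k(s)$ and has transition law $q_k$. All rewards are nonpositive and action $N+1$ pays zero, so $v^*=0$. The policy that plays $k$ everywhere has value $-e_k$.

Start from action $0$ everywhere. Suppose that $u_{k-1}=-e_{k-1}$, where $1\le k\le N$. At state $s$, the improvement step minimizes

$$\psi(j)=c_j(s)+\beta\tau\gamma_{k-1}\,w_k\cdot q_j .$$

For $j>k$, inequality (1) gives

$$\psi(j)-\psi(k)\ge\beta\tau\gamma_{k-1}\delta_k-\gamma_k=\gamma_k>0 .$$

For $j<k$, we have $c_j(s)\ge2\tau\gamma_{k-1}$ and $|w_k\cdot(q_j-q_k)|\le1$, so

$$\psi(j)-\psi(k)\ge\gamma_{k-1}(2\tau-\beta\tau-\rho_k)>0 .$$

Thus action $k$ is the unique choice at every state. By induction, $\varepsilon_k=\gamma_k$ for all $k\le N$. ∎

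### E. Games with few actions

We now prove Theorem II.3. We first replace Lemma II.5 by an explicit sequence. We then show that the inequalities which force PI to follow this sequence have a small nonnegative factorization. Finally, we make the follower enforce that factorization. Throughout, $O(\cdot)$ may depend on $n$ and $\beta$.

**The sequence.** Take integers $p\ge2$ and $h\ge1$, and set

$$M=p^h,\quad L=nh,\quad N=p^L=M^n,\quad K=12n,\quad R=4nM^2,\quad\Lambda=K^2R/\beta .$$

Write $j\in\{0,\dots,N-1\}$ in base $p$, with digits $j_1,\dots,j_L$, most significant first. The first $2h$ digits form an integer $z_0(j)<M^2$. The next $n-2$ blocks of $h$ digits form integers $z_1(j),\dots,z_{n-2}(j)<M$. The order of the indices is the lexicographic order of the vectors $z(j)$. Therefore

$$D(i,j)=z_0(j)-z_0(i)+\sum_{t\ge1}\big(z_t(j)-z_t(i)\big)^2$$

is at least $1$ whenever $j>i$. Also $|D|\le R/4$.

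For $1\le t\le n-2$ set $q_j(t)=Mz_t(j)/R$ and $w_j(t)=-2z_t(j)/M$. Set also

$$q_j(n-1)=\frac{z_0(j)+\sum_{t\ge1}z_t(j)^2}{R},\qquad w_j(n-1)=1,\qquad w_j(n)=0 .$$

The first $n-1$ entries of $q_j$ sum to at most $1/2$. Let $q_j(n)$ complete a probability vector. Expanding the squares gives

$$R\,w_i\cdot(q_j-q_i)=D(i,j). \tag{3}$$

With $w_N=w_0$, define

$$g_j(s)=1+w_{j+1}(s)/K,\qquad c_j(s)=\Lambda^{-j}g_j(s).$$

Note that $|g_j(s)-1|\le2/K\le1/12$.

**The factorization.** The nonnegative rank $\operatorname{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. It is subadditive under sums and under partitions into rectangles. It is submultiplicative under entrywise products. We use two further facts:

- A nonnegative matrix of the form $y(j)-y'(i)$ has $\operatorname{rk}_+\le2$. To see this, add and subtract $\min_jy(j)$.
- The $m\times m$ matrix $(i-j)^2$ has $\operatorname{rk}_+=O(\log m)$ for $m\ge2$ [17].

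**Lemma II.6.** *Let $Y$ be a positive matrix of rank one. If $\operatorname{rank}X\le\nu$ and $|X|\le Y/\nu$ entrywise, then $\operatorname{rk}_+(Y+X)\le2\nu$.*

*Proof.* Rescale rows and columns so that all entries of $Y$ equal $1$. Among square submatrices of $X$ of order $\operatorname{rank}X$, choose one of largest absolute determinant. By Cramer's rule, each column of $X$ is a combination of the chosen columns with coefficients in $[-1,1]$. Padding with zeros, we can write $X(i,j)=\nu^{-1}\sum_{t=1}^\nu x_t(i)y_t(j)$ with $|x_t|,|y_t|\le1$. Now use

$$1+xy=\tfrac12(1+x)(1+y)+\tfrac12(1-x)(1-y).\qquad∎$$

**Lemma II.7.** *Fix a state $s$, and let $\chi$ be one of the functions $j\mapsto\pm q_j(t)$ with $t<n$. The $N\times N$ matrix*

$$S(i,j)=\Lambda^{i-j}g_j(s)+\varphi(i,j),\qquad\varphi(i,j)=KD(i,j)-g_i(s)+\chi(j)-\chi(i),$$

*is nonnegative, and $\operatorname{rk}_+S=O(4^LL^2p\log M)$.*

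*Proof.* We omit $s$ from the notation. We will use the bounds $|\varphi-KD|\le2$ and $|\varphi|\le\Lambda/K$.

*Step 1: classes of columns.* Classify $j$ by the residues of its digits modulo $4$ and by its number of trailing digits equal to $p-1$. There are at most $(L+1)4^L$ classes. It suffices to prove the bound $O(Lp\log M)$ on the columns of one class $J$.

The class $J$ is a product of sets of digits. On $J$, the vector $z(j+1\bmod N)-z(j)$ is constant, so $g_j$ is an affine function of $z(j)$.

For a row $i$, let $\sigma=\sigma(i)$ be the largest element of $J$ not exceeding $i$. If there is none, let $\sigma=\min J$. Put $i'=\min(i,\sigma+1)$ and

$$S'(i,j)=\Lambda^{i'-j}g_j+\varphi(i,j).$$

The matrix $S-S'$ is nonnegative of rank at most one, so it suffices to treat $S'$.

We have $S'(i,\sigma)\ge0$. Indeed, if $\sigma=i$ it is zero. If $\sigma<i$ it is at least $\Lambda g_\sigma-\Lambda/K$. If $\sigma>i$ it is at least $K-2$.

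*Step 2: telescoping.* For $0\le l\le L$, let $j^l\in J$ have the first $l$ digits of $\sigma(i)$ and the remaining digits of $j$. Put $S_l(i,j)=S'(i,j^l)$. For $l\ge1$ put

$$\mu=p^{L-l},\qquad x=\sigma_l-j_l\in4\mathbb Z,\qquad\theta_l(i,j)=\Lambda^{x\mu/2}.$$

Each $\theta_l$ is positive of rank one. With entrywise products,

$$S'=\sum_{l=1}^L\theta_1\cdots\theta_{l-1}\,(S_{l-1}-\theta_lS_l)+\theta_1\cdots\theta_L\,S_L .$$

Since $S_L(i,j)=S'(i,\sigma(i))$, the last term is nonnegative of rank at most one.

Fix $l$. Fixing the digit $j_l$ and the sign of $x$ divides the matrix into at most $3p$ rectangles. We show that $S_{l-1}-\theta_lS_l$ has nonnegative rank $O(\log M)$ on each. It vanishes where $x=0$.

We first bound some ordinary ranks. Both $j^l$ and $z(j^l)$ are sums of a function of $i$ and a function of $j$. Hence $\Lambda^{i'-j^l}$ has rank one, and its entrywise products with $g_{j^l}$ and $g_{j^l}-1$ have rank at most two. Write $z(j^l)=\alpha(i)+\zeta(j)$. Every row of $\varphi(i,j^l)$ and of $(\varphi-KD)(i,j^l)$ is a combination of the $n$ functions

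$$1,\quad\zeta_1,\ \dots,\ \zeta_{n-2},\quad\zeta_0+\textstyle\sum_{t\ge1}\zeta_t^2 .$$

The same statements hold for $l-1$. So each matrix $X$ below has rank at most $2(n+2)\le4n$.

Finally, put $E=\Lambda^{i'-j^l}$. Then $\Lambda^{i'-j^{l-1}}=E\Lambda^{x\mu}$. Since $|j^l-\sigma|\le\mu-1$, we have $E\le\Lambda^\mu$.

*Step 3: rectangles with $x\ge4$.* Here $j^{l-1}<\sigma$, so $\sigma\ne\min J$. Thus $i'\ge\sigma$ and $E\ge\Lambda^{1-\mu}$. Put $Y=E\Lambda^{x\mu}$ and $X=S_{l-1}-\theta_lS_l-Y$. Then

$$X=Y(g_{j^{l-1}}-1)+\varphi(i,j^{l-1})-\theta_l\big(Eg_{j^l}+\varphi(i,j^l)\big),$$

and so

$$\frac{|X|}{Y}\le\frac2K+\frac{\Lambda^{-3\mu}}K+\Lambda^{-2\mu}\Big(2+\frac{\Lambda^\mu}K\Big)\le\frac3K=\frac1{4n}.$$

Lemma II.6 gives nonnegative rank at most $8n$.

*Step 4: rectangles with $x\le-4$.* Here $j^{l-1}>\sigma$, so $j^{l-1}>i$ by the choice of $\sigma$. Write $D'=D(i,j^{l-1})$ and define $X$ by

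$$S_{l-1}-\theta_lS_l=K(D'-1)+(K+X).$$

Then

$$|X|\le2\Lambda^{-3\mu}+2+\Lambda^{-2\mu}(2\Lambda^\mu+\Lambda)\le3=\frac K{4n},$$

so Lemma II.6 applies to $K+X$. It remains to treat $D'-1$.

Write $\Delta=z(j^{l-1})-z(i)=y(j)-y'(i)$. Here $y$ and $y'$ are integer vectors whose coordinates $t\ge1$ lie in $[-M,M]$. Throughout the rectangle, $y(j)$ is lexicographically larger than $y'(i)$. Let $y^*$ be the lexicographically smallest $y(j)$. Split the rows by the first coordinate where $y'(i)$ differs from $y^*$. Split the columns by the first coordinate, if any, where $y(j)$ differs from $y^*$.

This gives at most $n^2$ rectangles. On each, the first nonzero coordinate $t$ of $\Delta$ is fixed, and $\Delta_t\ge1$. Thus

$$D'-1=\begin{cases}(\Delta_0-1)+\sum_{t'\ge1}\Delta_{t'}^2&\text{if }t=0,\\[2pt](\Delta_t-1)(\Delta_t+1)+\sum_{t'>t}\Delta_{t'}^2&\text{if }t\ge1.\end{cases}$$

By the two facts stated before Lemma II.6, this has nonnegative rank $O(\log M)$. ∎

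*Proof of Theorem II.3.* Choose $h=\lceil\sqrt{\log_2k}\,\rceil$ and $p=\lceil(k+2)^{1/(nh)}\rceil$. Then $N\ge k+2$ and $p=2^{O(\sqrt{\log k})}$. Moreover,

$$M\le(k+2)^{1/n}\big(1+(k+2)^{-1/(nh)}\big)^h=O(k^{1/n}),$$

so $\Lambda=O(k^{2/n})$.

Fix a state $s$ and stack vertically the $2(n-1)$ matrices of Lemma II.7. The stack factors as $UV$ with $U,V\ge0$ and inner dimension $m=2^{O(\sqrt{\log k})}$.

*The leader's actions.* At $s$ the leader has actions $a_1,\dots,a_{n-1}$, an action $a_c$, a slack action, and $m$ auxiliary actions. Action $a_t$ leads to state $t$. Every other action leads to state $n$. For a mixed action $f$, let $q(f)$ be its transition law and let $c(f)=8f(a_c)$.

Define $f_j$ by $f_j(a_t)=q_j(t)$ and $f_j(a_c)=c_j(s)/8$. These probabilities sum to at most $3/4$. Give the auxiliary actions the probabilities $\eta V_{\cdot j}$, where $\eta>0$ is small enough that they sum to at most $1/4$ for every $j$. Put the rest on the slack action. Then $q(f_j)=q_j$ and $c(f_j)=c_j(s)$.

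Let $F_s$ be the set of mixed actions in the linear span of the $f_j$. Take $f=\sum_j\lambda_jf_j\in F_s$. Then $\sum_j\lambda_j=1$. The auxiliary probabilities of $f$ are $\eta V\lambda\ge0$, so $UV\lambda\ge0$. By (3), this says that for every $i$,

$$\Lambda^i\big(c(f)-c_i(s)\big)+KR\,w_i\cdot\big(q(f)-q_i\big)\ge\max_{t<n}|q(f)(t)-q_i(t)| . \tag{4}$$

The left side vanishes at $f_i$. Hence every minimizer of the left side on $F_s$ has $q(f)=q_i$, and therefore also $c(f)=c_i(s)$.

*The follower's actions.* Choose at most $m+n+1$ linear forms whose common kernel is the span of the $f_j$. For each form $\xi$, give the follower two actions, with expected rewards $\xi(f)$ and $-\xi(f)$. Add an action $b_0$ with reward zero. Transitions do not depend on the follower. So, whatever $\beta_B$ is, $b_0$ is a best reply to $f$ exactly when $f\in F_s$.

Against $b_0$, the leader receives $-8$ for $a_c$ and $0$ otherwise, that is, $-c(f)$ in expectation. Against any other reply she receives $-3/(1-\beta)$.

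*The run.* A policy with reward $-c_j(s)$ and transition law $q_j$ at every state $s$ has value $-e_j$, where

$$e_j=c_j+\frac{\beta\,q_j\cdot c_j}{1-\beta}\mathbf 1,\qquad\frac{\Lambda^{-j}}{2(1-\beta)}\le e_j(s)\le\frac{2\Lambda^{-j}}{1-\beta}. \tag{5}$$

Start from $(f_0,b_0)$ at every state. Suppose that $u_{i-1}=-e_{i-1}$, where $1\le i<N$. In the improvement step, $(f_i,b_0)$ yields at least $-2/(1-\beta)$, while a pair with any other reply yields at most $-3/(1-\beta)$. So the step uses $b_0$ and minimizes, over $F_s$,

$$c(f)+\beta q(f)\cdot e_{i-1}=c(f)+KR\Lambda^{-i}\,w_i\cdot q(f)+\text{constant}.$$

By (4), $u_i=-e_i$ however ties are broken.

Finally, $u_{k+1}\le v^*\le0$. So (5) gives

$$\varepsilon_k\ge\|u_{k+1}-u_k\|_\infty\ge\frac{\Lambda^{-k}}{4(1-\beta)},\qquad\varepsilon_0\le\frac2{1-\beta}.$$

Hence $\varepsilon_k\ge\Lambda^{-k}\varepsilon_0/8>0$, with $\Lambda=O(k^{2/n})$. ∎

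The follower's indifference is not essential. Give $b_0$ a follower reward $\eta'>0$. Then perturb all rewards and transition probabilities by less than $\eta'/2$, keeping the game leader-controlled. Now $b_0$ is the unique best reply on $F_s$. As $\eta'\to0$, every limit of mixed actions to which $b_0$ is a best reply lies in $F_s$. By (4), compactness and induction, $u_i\to-e_i$ for $i\le k+1$, uniformly over perturbations and runs. So the bound, with $1/9$ in place of $1/8$, holds on a nonempty open set of leader-controller games.

## III. Policy iteration against value iteration

To reduce the error by a factor $e^{-\lambda}$, VI needs $\lceil\lambda/\ln(1/\beta)\rceil$ iterations in the worst case. Constant nonzero rewards attain this count from the initial value zero. The corresponding count for PI in SG with MFS is the least $k$ with $W(n,k)\le e^{-\lambda}$. Call it $k(n,\lambda)$.

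**Corollary III.1.** *Fix $\beta\in(0,1)$. Uniformly in $n\ge2$ and $\lambda\ge1$,*

$$k(n,\lambda)=\Theta\Big(\frac{\lambda}{1+(\ln\lambda)/n}\Big).$$

*For fixed $n$, as $\lambda\to\infty$,*

$$k(n,\lambda)=\Big(\frac n2+o(1)\Big)\frac{\lambda}{\ln\lambda}.$$

*Proof.* Theorem II.1 gives $-\ln W(n,k)=(2/n)k\ln k+O(k)$, uniformly in $n$. This yields the second formula. Together with $W(n,k)\le\beta^k$, it also gives $-\ln W(n,k)=\Theta(\Psi(k))$, where $\Psi(k)=k(1+(\ln k)/n)$.

The number $x=\lambda/(1+(\ln\lambda)/n)$ lies between $\max(1,\sqrt\lambda/2)$ and $\lambda$. Hence $\Psi(x)=\Theta(\lambda)$. The first formula follows because $\Psi(k)/k$ is nondecreasing. ∎

For fixed $\beta$ and relative accuracy $\varepsilon\le1/e$, the worst-case iteration counts of VI and PI therefore differ by a factor $\Theta\big(1+n^{-1}\ln\ln(1/\varepsilon)\big)$.

## IV. Conclusions and future work

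For SG with MFS, the convergence theorem for PI in [1] can be strengthened to the rate $(\kappa_2k^{-2/n})^k$. Over unrestricted finite action sets, only the constant can be improved. For fixed $n$ and $\beta$, and rewards of unrestricted precision, this remains true with $2^{O(\sqrt{\log k})}$ actions.

Two questions remain. The constants $\kappa_1$ and $\kappa_2$ are both of order $\beta$ as $\beta\to0$, but they are far apart as $\beta\to1$, and we have not found the correct dependence there. We have also not determined whether a number of actions polylogarithmic in $k$ suffices in Theorem II.3.
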